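\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\VLS}{V_{\mathrm{LS}}}
\newcommand{\ut}{u_{\theta}}
\newcommand{\dd}{\mathbf{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sech}{sech}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Hidden Clocks in Control Fields for PDE Solution Operators}
\author{Claude}
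\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaby and Ye approximate the solution operator of an evolution PDE by a vector field on the parameters of a reduced-order model. The field is trained on the residual accumulated over a finite time interval, but it does not take time as an input. We ask what this loss selects. For analytic models with at least three parameters, we show under mild conditions that it has no minimizer unless the model solves the PDE exactly. When the underlying control problem is regular and has a Lyapunov function, we then find the exact cost of approaching the infimum. Among fields with divergence at least $-\Lambda$, the least excess loss is $(\Ical+o(1))\Lambda^{-2}$, where $\Ical$ is the mean integrated square of the time derivative of the optimal feedback. Every asymptotically optimal sequence of fields applies this feedback, to first order, with a timing error distributed as $(Z-1)/\Lambda$, where $Z$ is a standard exponential variable. We apply the results to the network used by Gaby and Ye for the ten-dimensional heat equation.
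\end{abstract}

\section{Introduction}
\label{sec:intro}

Evolution partial differential equations (PDEs) $\partial_tu=F[u]$ often have to be solved for many initial values, in dimensions where no grid is affordable. One approach represents the solution by a model $\ut$, such as a neural network, and moves its parameters $\theta\in\R^m$ by an ordinary differential equation $\dot\theta=V(\theta)$. The single \emph{control field} $V$ then encodes the solution operator.

In \cite{gyz}, the field is fitted by least squares at independently sampled parameters. Gaby and Ye \cite{gy} instead sample only the initial parameters and minimize the residual accumulated along the trajectories of $V$ over $[0,T]$. They motivate this by sampling efficiency and report a large gain in accuracy.

The new loss also changes what is being learned. It rewards a trajectory for moving toward parameters where the residual will be smaller later, and the worth of such a detour depends on the time that remains. The best velocity is therefore a function $v(t,\theta)$, whereas $V$ sees only $\theta$. Since the initial parameters fill an open set, the starting point of one trajectory is an intermediate point of others, and $V$ must serve them all. This raises our question: \emph{does the trajectory loss have a minimizer, and if not, what must a field do to come close to the infimum?}

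The answer is that the field must store the elapsed time in the fine position of $\theta$, and it can do so only by compressing volume. Our contributions are the following.
\begin{enumerate}
\item We prove that, for analytic models with $m\ge3$ and under mild conditions, the loss has a minimizer only if the model solves the PDE exactly (Theorem~\ref{thm:none}).
\item Our main result, Theorem~\ref{thm:main}, gives the least excess loss under the constraint $\dv V\ge-\Lambda$ as $\Lambda\to\infty$, including the constant. It also shows that the timing error of all asymptotically optimal fields has the same exponential law, whatever the PDE and the model.
\item We verify the hypotheses for the heat equation and the network of \cite{gy}: those of Theorem~\ref{thm:none} for every $T$, and those of Theorem~\ref{thm:main} for short horizons and nondegenerate initial parameters. We also show that $m\ge3$ is necessary for the sharp law.
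\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setting} formulates the problem. Section~\ref{sec:theory} contains the theorems, Section~\ref{sec:examples} the examples, and Section~\ref{sec:conclusion} some open questions. Supporting results are proved in the appendices.

\section{Related Work}
\label{sec:related}

\paragraph{Residual minimization for evolving parameters}
Minimizing the residual at each instant is the Dirac--Frenkel principle, which is used with neural networks in \cite{dz,bpv}. Minimizing it over a time interval, for one initial value, is studied in \cite{cc,pc,deg}. In particular, \cite{deg} proves that an optimal path exists for Schr\"odinger equations and weakly closed ansatz sets. Neural losses can lack minimizers because the ansatz set is not closed \cite{z}. The obstruction found here is different: it is present even when every initial value has a unique smooth optimal path.

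\paragraph{Autonomous flows and feedback laws}
Finite-horizon feedback laws are normally learned with time as an input \cite{kv}. The harm done by omitting it is known in reinforcement learning \cite{pardo}, and extra state variables are a standard remedy for the rigidity of neural ODEs \cite{ddt}. For denoising models, \cite{sun} relates the effect of omitting time to how well the state determines it, the law of the state being prescribed. Autonomous fields that transport one measure to another are constructed in \cite{df,btm}. Liu, L\"u and Zuazua \cite{llz} show that autonomous flows interpolate finite data in dimension at least two, but cannot route balls arbitrarily.

\paragraph{Differences between our results and existing ones}
The results of \cite{df,btm,llz} concern where trajectories end. We follow a continuum of trajectories over the whole interval, and obtain matching upper and lower bounds for the cost of autonomy. To our knowledge, neither this law nor the nonexistence of minimizers for the loss of \cite{gy} has appeared before.

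Several of our tools are borrowed. Compressing cells and then moving them as points is familiar from neural ODE control \cite{rz}. Separating paths by general position in dimension three, at little cost in action, goes back at least to Shnirelman \cite{shn}. Proposition~\ref{prop:inf} is an adaptation of these two ideas. Our lower bound uses Young measures, as in the theory of microstructure \cite{muller}. The new ingredients are the shift inequality \eqref{eq:shift} and a packing of parameter space that attains the resulting bound.

\section{Problem Formulation}
\label{sec:setting}

\subsection{The trajectory loss}

Assume that $\theta\mapsto\ut$ and $\theta\mapsto F[\ut]$ are smooth maps from $\R^m$ to $L^2(\Omega)$. Define
\[
L(\theta,w)=\|\nabla_\theta\ut\cdot w-F[\ut]\|_2^2,\qquad
\rho(\theta)=\min_wL(\theta,w),\qquad
\Acal(\gamma)=\int_0^TL(\gamma,\dot\gamma)\,dt .
\]
We call $\Acal(\gamma)$ the action of the path $\gamma$. Let $G(\theta)$ be the Gram matrix of the functions $\partial_{\theta_i}\ut$, and write $|w|_G^2=w^\top Gw$. Where $G$ is invertible, $L(\theta,\cdot)$ has a unique minimizer $\VLS(\theta)$, and $L=|w-\VLS|_G^2+\rho$. The field $\VLS$ is the target of the least squares method of \cite{gyz}.

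Initial parameters are drawn from an absolutely continuous probability measure $\mu$ with $\int L(\theta,0)\,d\mu<\infty$. A \emph{control field} is a locally Lipschitz map $V:\R^m\to\R^m$, and $X_t$ denotes its flow. The population version of the trajectory loss of \cite{gy} is
\begin{equation}
\label{eq:loss}
\Lcal(V)=\int\!\!\int_0^TL\big(X_t\theta,V(X_t\theta)\big)\,dt\,d\mu(\theta).
\end{equation}
We set $\Lcal(V)=\infty$ unless $\mu$-almost every trajectory exists on $[0,T]$.

\subsection{Excess loss and compression}

No field can do better than optimizing each path separately. Thus $\Lcal(V)\ge\Lcal_*$, where
\[
\Lcal_*=\int\Wcal\,d\mu,\qquad
\Wcal(\theta)=\inf\{\Acal(\gamma):\ \gamma\in C^1([0,T];\R^m),\ \gamma(0)=\theta\}.
\]

\begin{definition}[Excess loss]
For $\Lambda>0$, let
$\Ecal(\Lambda)=\inf\{\Lcal(V)-\Lcal_*:\ \dv V\ge-\Lambda\text{ a.e.}\}$.
\end{definition}

The constraint limits the growth rate of the log-density along trajectories. By Liouville's formula, it implies
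\begin{equation}
\label{eq:liouville}
\int g(X_t\theta)\,d\theta\le e^{\Lambda t}\int g(\theta)\,d\theta
\end{equation}
for $t\ge0$ and Borel $g\ge0$, where the left integral is over the domain of $X_t$. We write $|A|$ for the volume of a set $A$.

\section{Theoretical Advances}
\label{sec:theory}

We first identify the infimum of the loss.

\begin{proposition}
\label{prop:inf}
If $m\ge3$, then $\inf_V\Lcal(V)=\Lcal_*$, and smooth compactly supported fields suffice.
\end{proposition}

The proof is in Appendix~\ref{appx:inf}. It follows that a minimizer would have to be optimal along almost every trajectory at once, which is rarely possible.

\begin{theorem}
\label{thm:none}
Let $m\ge3$, and let the density of $\mu$ be positive on some ball. If a control field minimizes $\Lcal$, then $\rho$ is constant on a nonempty open set. If in addition $L$ is real analytic and $\inf_\theta\|F[\ut]\|_2=0$, then $\rho=0$ almost everywhere in $\R^m$.
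\end{theorem}

\begin{proof}
Let $V$ be a minimizer, and put $P(\theta)=\partial_wL(\theta,V(\theta))$ and $Q(\theta)=\partial_\theta L(\theta,V(\theta))$. Let $U$ be the set of points of the ball whose trajectories exist on $[0,T]$. It is open and has full measure in the ball. By Proposition~\ref{prop:inf}, almost every trajectory from $U$ minimizes $\Acal$ among paths with the same starting point. The first variation, with free endpoint, gives
\begin{equation}
\label{eq:EL}
P(X_t\theta)=-\int_t^TQ(X_s\theta)\,ds,\qquad0\le t\le T.
\end{equation}
By continuity, this holds for every $\theta\in U$.

Taking $t=T$ shows that $P=0$ on the open set $X_T(U)$. Since $X_t\theta\in X_T(U)$ for $t$ near $T$, differentiating \eqref{eq:EL} at $t=T$ gives $Q=0$ on $X_T(U)$ as well. On this set $L(\theta,V(\theta))=\rho(\theta)$, because $L$ is convex in $w$. This function is locally Lipschitz there, and its gradient is $Q+DV^\top P=0$ almost everywhere. The first claim follows.

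Now let $\rho=\rho_0$ on an open set, and let $L$ be analytic. Let $k$ be the maximal rank of $G$. Choose $k$ of the functions $\partial_{\theta_i}\ut$ whose Gram determinant $D(\theta)$ is not identically zero, and let $\tilde D$ be the Gram determinant with $F[\ut]$ appended. Both are analytic, and $\rho=\tilde D/D$ on the set $\{D\ne0\}$, which has full measure. Hence $\tilde D\equiv\rho_0D$, and $\rho=\rho_0$ almost everywhere. Since $\rho$ is bounded by the continuous function $\|F[\ut]\|_2^2$, we obtain $\rho_0=0$.
\end{proof}

For a quantitative statement, we assume that the problem of optimizing a single path has a classical solution.

\begin{assumption}
\label{as:regular}
The measure $\mu$ has a bounded density $f$ that vanishes outside a compact set $K$. There is an open set $\Ocal\subset\R\times\R^m$ on which $G$ is invertible, such that:
\begin{enumerate}
\item[(a)] A function $W\in C^\infty(\Ocal)$ solves the Hamilton--Jacobi--Bellman equation
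\[
\partial_tW+\rho+\VLS\cdot\nabla W-\tfrac14|\nabla W|_{G^{-1}}^2=0,\qquad W(T,\cdot)=0.
\]
\item[(b)] The flow $\Phi_t$ of $v=\VLS-\frac12G^{-1}\nabla W$, started at time $0$, satisfies $(t,\Phi_t\theta)\in\Ocal$ for all $(t,\theta)\in[0,T]\times K$.
\item[(c)] For each $\varepsilon>0$ there is $c>0$ such that $\Acal(\gamma)\ge W(0,\theta)+c$ whenever $\gamma(0)=\theta\in K$ and $\max_t|\gamma(t)-\Phi_t\theta|\ge\varepsilon$.
\end{enumerate}
\end{assumption}

After shrinking $\Ocal$, we extend $v$ to a smooth compactly supported field on $\R\times\R^m$. Completing the square gives $L+\partial_tW+\nabla W\cdot w=|w-v|_G^2$ on $\Ocal$. Together with (c), this shows that $\Wcal=W(0,\cdot)$ on $K$, and that
\begin{equation}
\label{eq:verify}
\Acal(\gamma)-\Wcal(\gamma(0))=\int_0^T|\dot\gamma-v(t,\gamma)|_{G(\gamma)}^2\,dt
\end{equation}
for paths that start in $K$ and have their graph in $\Ocal$. We measure the time dependence of the optimal feedback $v$ by
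\begin{equation}
\label{eq:I}
\dd(t,\theta)=(\partial_tv)(t,\Phi_t\theta),\qquad
I(\theta)=\int_0^T|\dd(t,\theta)|_{G(\Phi_t\theta)}^2\,dt,\qquad
\Ical=\int I\,d\mu .
\end{equation}
The next condition is needed only for the upper bound.

\begin{assumption}
\label{as:lyap}
There is $\phi\in C^\infty(\R^m)$ with $\nabla\phi(\Phi_t\theta)\cdot v(t,\Phi_t\theta)<0$ for all $(t,\theta)\in[0,T]\times K$.
\end{assumption}

Both assumptions are easy to check for short horizons.

\begin{lemma}
\label{lem:short}
Let $\mu$ have a bounded density that vanishes outside a compact set $K$ on which $G$ is invertible. Then Assumption~\ref{as:regular} holds for all small $T$, and
\begin{equation}
\label{eq:Ishort}
\Ical=\frac T4\int|\nabla\rho|_{G^{-1}}^2\,d\mu+O(T^2).
\end{equation}
If $\nabla\phi\cdot\VLS<0$ on $K$ for some smooth $\phi$, then Assumption~\ref{as:lyap} also holds for small $T$.
\end{lemma}

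The proof is in Appendix~\ref{appx:short}. Such a $\phi$ exists for every PDE if $K$ is a small neighborhood of a point where $\VLS\ne0$. If the PDE is an $L^2$ gradient flow, the energy of $\ut$ satisfies $\nabla\phi\cdot\VLS=-|\VLS|_G^2$, so it serves on every $K$ that avoids the zeros of $\VLS$.

We can now state the main result.

\begin{theorem}
\label{thm:main}
Suppose Assumption~\ref{as:regular} holds.
\begin{enumerate}
\item[(i)] In every dimension, $\liminf_{\Lambda\to\infty}\Lambda^2\Ecal(\Lambda)\ge\Ical$.
\item[(ii)] If $m\ge3$ and Assumption~\ref{as:lyap} holds, then
\[
\lim_{\Lambda\to\infty}\Lambda^2\,\Ecal(\Lambda)=\Ical .
\]
\item[(iii)] Let $V_k$ be control fields, with flows $X^k_t$, such that $\dv V_k\ge-\Lambda_k$, $\Lambda_k\to\infty$ and $\Lambda_k^2(\Lcal(V_k)-\Lcal_*)\to\Ical$. Let $t$ be uniform on $[0,T]$, let $\theta$ have law $\mu$, and let $Z$ be exponential with mean one, all independent. Then
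\[
\Big(t,\ \theta,\ \Lambda_k\big[V_k(X^k_t\theta)-v(t,X^k_t\theta)\big]\Big)
\longrightarrow\big(t,\ \theta,\ (Z-1)\,\dd(t,\theta)\big)\quad\text{in law}.
\]
\end{enumerate}
\end{theorem}

Part (iii) says that, in law and to first order, the field applies the feedback $v$ at time $t+(Z-1)/\Lambda$ in place of $t$.

The fields in part (ii) are assembled from narrowing flow tubes. Fix $\tau_0>0$ and put $T_1=T+2\tau_0$.

\begin{definition}[Horn]
A horn is a smooth injective map $\Psi:[0,T_1]\times S\to\R^m$, with $S\subset\R^{m-1}$ open and $J=|\det D\Psi|>0$, together with a length $\tau\in(0,\tau_0]$. The first variable $\sigma$ is called the age. The head of the horn is $H=\Psi((0,\tau)\times S)$, and its tail is $\Psi([\tau,T_1]\times S)$.
\end{definition}

Horns with separated heads and thin tails can be realized by a single field.

\begin{lemma}
\label{lem:glue}
Let $m\ge3$, $\Lambda\ge0$, $M\ge1$ and $r,\zeta\in(0,1)$. Let $\Psi_1,\dots,\Psi_N$ be horns whose heads are at mutual distances greater than $2\zeta$, and suppose that
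\[
|\Psi_i|,\ |\partial_\sigma\Psi_i|\le M,\qquad
\partial_\sigma\log J_i\ge-\Lambda,\qquad
\operatorname{diam}\Psi_i(\sigma,S_i)\le r\ \text{ for }\sigma\ge\tau_i .
\]
Then there are vectors $\xi_i$ with $|\xi_i|\le\zeta$, an open set $\Gcal\subset\bigcup_i(\xi_i+H_i)$, and smooth fields $V_\varepsilon$, $\varepsilon>0$, such that:
\begin{enumerate}
\item[(a)] $|\bigcup_i(\xi_i+H_i)\setminus\Gcal|\le CNr^{m-2}\zeta^{-m}$, where $C$ depends only on $m$, $M$ and $T_1$.
\item[(b)] $|V_\varepsilon|\le M$, $\dv V_\varepsilon\ge-\Lambda-2/\tau_0$, and $V_\varepsilon$ is supported within distance $\zeta+\varepsilon$ of the images of the horns.
\item[(c)] If $\theta=\xi_i+\Psi_i(\sigma,y)\in\Gcal$ with $0<\sigma<\tau_i$, then as $\varepsilon\to0$ the trajectory of $V_\varepsilon$ from $\theta$ converges in $C^1([0,T])$ to $t\mapsto\xi_i+\Psi_i(\sigma+t,y)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{appx:glue}.

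\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (iii)]
Suppose that $\dv V_k\ge-\Lambda_k$, $\Lambda_k\to\infty$ and $\Lambda_k^2(\Lcal(V_k)-\Lcal_*)\to\ell<\infty$. Define
\[
z_k(t,\theta)=\Lambda_k\big[V_k(X_t^k\theta)-v(t,X_t^k\theta)\big]
\]
where $X_t^k\theta$ exists, and $z_k=0$ elsewhere. By Assumption~\ref{as:regular}(c) and Markov's inequality, there are sets $K_k\subset K$ with $\mu(K_k)\to1$ and
\[
\sup_{\theta\in K_k}\ \max_{0\le t\le T}|X_t^k\theta-\Phi_t\theta|\to0 .
\]
Let $\nu_k$ be the image of $dt\otimes\mu$ under $(t,\theta)\mapsto(t,\theta,z_k(t,\theta))$. Applying \eqref{eq:verify} on $K_k$ shows that $(\nu_k)$ is tight, and that any subsequential limit $\nu$ satisfies
\begin{equation}
\label{eq:second}
\int|z|_G^2\,d\nu\le\ell .
\end{equation}
In this proof $G$ is evaluated at $\Phi_t\theta$. The $(t,\theta)$-marginal of $\nu$ is $dt\otimes\mu$.

Let $\Sigma_s(t,\theta,z)=(t,\theta,z+s\,\dd(t,\theta))$. We claim that
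\begin{equation}
\label{eq:shift}
(\Sigma_s)_\#\nu\le e^s\nu\qquad\text{for every }s>0 .
\end{equation}
Put $h=s/\Lambda_k$. Since $V_k$ is autonomous, $X^k_{t-h}X^k_h=X^k_t$. Therefore
\begin{equation}
\label{eq:restart}
z_k(t-h,X_h^k\theta)=z_k(t,\theta)+\Lambda_k\big[v(t,X_t^k\theta)-v(t-h,X_t^k\theta)\big]
=z_k(t,\theta)+s\,\dd(t,\theta)+o(1),
\end{equation}
uniformly on $[h,T]\times K_k$. For $0\le\psi\in C_c((0,T)\times\R^m\times\R^m)$, inequality \eqref{eq:liouville} gives
\begin{equation}
\label{eq:test}
\int_h^T\!\!\int_{K_k}f(X_h^k\theta)\,\psi\big(t-h,X_h^k\theta,z_k(t-h,X_h^k\theta)\big)\,d\theta\,dt\le e^s\int\psi\,d\nu_k .
\end{equation}
We have $X_h^k\theta-\theta\to0$ uniformly on $K_k$. Approximating $f$ in $L^1$ by continuous compactly supported functions and using \eqref{eq:liouville} again, we get $\int_{K_k}|f\circ X_h^k-f|\to0$. By \eqref{eq:restart} and the uniform continuity of $\psi$, the left side of \eqref{eq:test} is therefore $\int\psi\circ\Sigma_s\,d\nu_k+o(1)$. Passing to the limit proves \eqref{eq:shift}.

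By \eqref{eq:shift}, the measure
\[
\kappa_s=\frac{\nu-e^{-s}(\Sigma_s)_\#\nu}{1-e^{-s}}
\]
is nonnegative, and its $(t,\theta)$-marginal is $dt\otimes\mu$. Expanding the square gives
\begin{equation}
\label{eq:square}
0\le\lim_{s\downarrow0}\int|z+\dd|_G^2\,d\kappa_s
=\int\Big(|z+\dd|_G^2-2\,\dd^\top G(z+\dd)\Big)d\nu
=\int|z|_G^2\,d\nu-\Ical .
\end{equation}
With \eqref{eq:second}, this yields $\ell\ge\Ical$ and proves (i).

If $\ell=\Ical$, the limit in \eqref{eq:square} is zero. Hence $\kappa_s$ converges weakly to $\kappa_0$, the image of $dt\otimes\mu$ under $(t,\theta)\mapsto(t,\theta,-\dd(t,\theta))$. Iterating the definition of $\kappa_s$ gives
\[
\nu=(1-e^{-s})\sum_{j\ge0}e^{-js}(\Sigma_{js})_\#\kappa_s .
\]
As $s\downarrow0$, the geometric weights on $\{js\}$ converge to the exponential law, so $\nu=\int_0^\infty e^{-a}(\Sigma_a)_\#\kappa_0\,da$. This identifies every subsequential limit and proves (iii).
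\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We fill almost all of $K$ with heads whose cross sections shrink like $e^{-\Lambda\sigma}$. The age of a random initial point is then nearly exponential with mean $1/\Lambda$. At age $\sigma$, the field will apply the feedback for time $\sigma-1/\Lambda$.

Let $\Lambda$ be large, put $n=m-1$, and set
\[
\lambda=\Lambda/n,\qquad\tau=\Lambda^{-3/4},\qquad h=\Lambda^{-4},\qquad\delta=\Lambda^{-7},\qquad\zeta=\Lambda^{-4m-3},\qquad r=e^{-\lambda\tau}.
\]
All constants below are independent of $\Lambda$ and of the horn.

\emph{Step 1: a periodic packing.}
Let $S=\{y\in(0,h)^n:\max_jy_j>he^{-\lambda h}\}$ and $\mathbf1=(1,\dots,1)$. For $(s_0,q)$ in the lattice $h\mathbb Z\times(h+\delta)\mathbb Z^n$, define the model head
\[
\hat H_{s_0,q}=\{(s_0+\sigma,\ q+e^{-\lambda\sigma}y-\delta\sigma\mathbf1):\ 0<\sigma<\tau,\ y\in S\}.
\]
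For fixed $q$, these sets are nested shells that contract toward an edge of a square column.

We claim that distinct model heads are at least $\delta h/2$ apart. For different $q$ this holds because the last $n$ coordinates lie in $q+(-\delta\tau,h)^n$. For equal $q$ and $s_0'\le s_0-h$, let $g(\sigma)=he^{-\lambda\sigma}-\delta\sigma$, which is decreasing and $1$-Lipschitz on $[0,\infty)$. The function
\[
(s,y)\mapsto\max_j(y_j-q_j)-g(s-s_0')
\]
is $2$-Lipschitz on $\{s\ge s_0'\}$ and negative on $\hat H_{s_0',q}$. It exceeds $\delta h$ on $\hat H_{s_0,q}$, because there $\max_j(y_j-q_j)>g(\sigma+h)+\delta h$ and $s-s_0'\ge\sigma+h$. This proves the claim.

Each model head has volume
\[
h^n(1-e^{-\Lambda h})\,\frac{1-e^{-\Lambda\tau}}\Lambda=h^m\big(1+O(\Lambda^{-3})\big),
\]
and a lattice cell has volume $h(h+\delta)^n=h^m(1+O(\Lambda^{-3}))$. By periodicity, the model heads cover all but a fraction $O(\Lambda^{-3})$ of every cell.

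\emph{Step 2: a packing of $K$.}
Write $v_0=v(0,\cdot)$. By Assumption~\ref{as:lyap}, $\nabla\phi\cdot v_0\le-c<0$ near $K$. Hence each point of $K$ lies on an embedded orbit arc of $v_0$ whose two ends are outside $K$. By flowing small transversal cubes along such arcs, we cover $K$ with finitely many flow boxes
\[
B_j=\chi_j(P_j),\qquad P_j=[0,l_j]\times[-1,1]^n .
\]
Here $\chi_j$ is a diffeomorphism on a neighborhood of $P_j$, it satisfies $\partial_s\chi_j=v_0\circ\chi_j$, and the two end faces of $B_j$ are disjoint from $K$. The boxes do not depend on $\Lambda$.

Keep the set $\chi_j(\hat H)$ if $\hat H\subset P_j$, if it meets $K$, and if its distance from every $B_i$ with $i<j$ is at least $h$. Call the kept sets $H_1,\dots,H_N$. Then $N\le C\Lambda^{4m}$, and their mutual distances are at least $c\delta h>2\zeta$. Moreover,
\begin{equation}
\label{eq:cover}
\Big|K\setminus\bigcup_iH_i\Big|\le C\Lambda^{-3}.
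\end{equation}
To see this, let $\theta\in K$ and let $B_j$ be the first box that contains it. Outside a set of volume $O(\Lambda^{-3})$, we have $\theta\in\chi_j(\hat H)$ for some model head. The set $\chi_j(\hat H)$ lies within $Ch$ of the $v_0$-orbit of $\theta$ over the times $[-\tau,\tau]$. If it was not kept, this arc comes within $Ch$ of $\partial B_i$ for some $i\le j$. The end faces are at a fixed positive distance from $K$, so the arc comes within $Ch$ of a lateral face. Lateral faces consist of orbits, so $\theta$ itself is within $Ch$ of a slightly prolonged lateral face. Such points have total volume $O(h)$, which proves \eqref{eq:cover}.

\emph{Step 3: extending a head to a horn.}
Fix a kept head $\chi(\hat H_{s_0,q})$, and solve
\[
\dot\gamma(\sigma)=v\big(\sigma-\Lambda^{-1},\gamma(\sigma)\big),\qquad\gamma(0)=\chi(s_0,q).
\]
The initial point is within $C\tau$ of $K$. For a sufficiently small fixed $\tau_0$, Assumption~\ref{as:lyap} gives $\frac d{d\sigma}\phi(\gamma)\le-c$ on $[0,T_1]$. Hence
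\begin{equation}
\label{eq:chord}
|\gamma(\sigma)-\gamma(\sigma')|\ge c\,|\sigma-\sigma'|.
\end{equation}
Let $\mathbf e=\dot\gamma/|\dot\gamma|$, and let $R$ solve $\dot R=(\dot{\mathbf e}\mathbf e^\top-\mathbf e\dot{\mathbf e}^\top)R$ with $R(0)=\mathrm{Id}$. Then $R(\sigma)$ is a rotation that takes $\mathbf e(0)$ to $\mathbf e(\sigma)$. Put $E(\sigma)=R(\sigma)\,\partial_y\chi(s_0,q)$, so that $|\det(\dot\gamma,E)|\ge c$. For $z\in\R^n$ with $|z|\le\tau$, define
\[
\Xi^0(\sigma,z)=\chi(s_0+\sigma,q+z-\delta\sigma\mathbf1),\qquad
\Xi^1(\sigma,z)=\gamma(\sigma)+E(\sigma)z,\qquad
\Xi=\Xi^1+\vartheta(\sigma/\tau)(\Xi^0-\Xi^1).
\]
Here $\vartheta$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, so $\Xi^0$ is needed only for $\sigma\le2\tau$.

The map $\Xi^1$ is bi-Lipschitz on the convex set $[0,T_1]\times\{|z|\le\tau\}$, with uniform constants. This follows from Taylor's formula when $|\sigma-\sigma'|$ is below a small constant, and from \eqref{eq:chord} otherwise. The difference $\Xi^0-\Xi^1$ vanishes at the origin, has derivative $O(\Lambda^{-1})$ there, and has bounded second derivatives. Consequently
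\[
|\Xi-\Xi^1|\le C\tau^2,\qquad|D(\Xi-\Xi^1)|\le C\tau,\qquad|D^2\Xi|\le C,
\]
and $\Xi$ is uniformly bi-Lipschitz too.

It follows that $\Psi(\sigma,y)=\Xi(\sigma,e^{-\lambda\sigma}y)$, $y\in S$, is a horn with the given head. The cross sections of its tail have diameter at most $r$, and
\begin{align}
J(\sigma,y)&=e^{-\Lambda\sigma}\,|\det D\Xi(\sigma,e^{-\lambda\sigma}y)|,\qquad\partial_\sigma\log J\ge-\Lambda-C,\label{eq:J}\\
\partial_\sigma\Psi&=v(\sigma-\Lambda^{-1},\Psi)+O(\Lambda^{-3})+O(\tau)\,1_{\{\sigma\le2\tau\}}.\label{eq:speed}
\end{align}
In both lines we used $\lambda|y|\le C\Lambda^{-3}$.

\emph{Step 4: the loss.}
Apply Lemma~\ref{lem:glue} to these horns, with $\Lambda+C$ in place of $\Lambda$ and with $M$ independent of $\Lambda$. The bound in part (a) decays faster than any power of $\Lambda$, because $r=\exp(-\Lambda^{1/4}/n)$ and $m\ge3$. Each $\partial H_i$ is covered by a bounded number of uniformly Lipschitz images of the unit $n$-cube. Hence $|H_i\setminus(\xi_i+H_i)|\le C\zeta$. Since $N\zeta\le C\Lambda^{-3}$, \eqref{eq:cover} gives $\mu(K\setminus\Gcal)\le C\Lambda^{-3}$. Every trajectory of $V_\varepsilon$ from $K$ has bounded action, because $|V_\varepsilon|\le M$. Thus $K\setminus\Gcal$ contributes $O(\Lambda^{-3})$ to the excess loss.

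Now let $\theta\in K\cap\Gcal$ have age $\sigma<\tau$, and let $\eta$ be its limiting path from Lemma~\ref{lem:glue}(c). By \eqref{eq:speed},
\[
\dot\eta(t)-v(t,\eta(t))=(\sigma-\Lambda^{-1})\,\partial_tv(t,\eta(t))+O(\tau^2)+O(\tau)\,1_{\{t\le2\tau\}} .
\]
Gr\"onwall's inequality gives $|\eta(t)-\Phi_t\theta|\le C\tau$, and then \eqref{eq:verify} gives
\[
\Acal(\eta)-\Wcal(\theta)=(\sigma-\Lambda^{-1})^2I(\theta)+O(\tau^3).
\]
Let $w_\Lambda$ equal $(\Lambda\sigma-1)^2$ on the translated heads and zero elsewhere. Letting $\varepsilon\to0$, we obtain
\begin{equation}
\label{eq:upper}
\Lambda^2\Ecal(\Lambda+C)\le\int fI\,w_\Lambda\,d\theta+O(\Lambda^{-1/4}).
\end{equation}

By \eqref{eq:J}, the age of a uniform point of a head has density $(1+o(1))\Lambda e^{-\Lambda\sigma}$ on $(0,\tau)$, uniformly over the heads. Since $\int_0^\infty(a-1)^2e^{-a}\,da=1$, the mean of $w_\Lambda$ on each translated head is $1+o(1)$. The mean of $w_\Lambda^2$ is bounded. The translated heads are disjoint, lie in a fixed ball, and have diameter $O(\tau)$. Therefore $\limsup\int\psi\,w_\Lambda\le\int\psi$ for $0\le\psi\in C_c(\R^m)$. As $w_\Lambda$ is bounded in $L^2$, this extends to $\psi=fI$. Now \eqref{eq:upper} yields $\limsup\Lambda^2\Ecal(\Lambda)\le\Ical$, and part (i) completes the proof.
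\end{proof}

\begin{remark}
\label{rmk:relu}
Proposition~\ref{prop:inf} and Theorem~\ref{thm:main} remain true if $V$ ranges over ReLU networks of arbitrary size. Indeed, a smooth compactly supported field is a $W^{1,\infty}$ limit of compactly supported piecewise linear interpolants, and the loss converges along these. Every continuous piecewise linear function with finitely many pieces is a ReLU network \cite[Theorem 2.1]{abmm}.

Also, $\dv V\ge-m\operatorname{Lip}(V)$. So if $\Ical>0$, a field with excess loss $\varepsilon$ has Lipschitz constant at least $(1-o(1))\,m^{-1}\sqrt{\Ical/\varepsilon}$ as $\varepsilon\to0$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses the PDE only through \eqref{eq:verify}, Assumption~\ref{as:regular}(c), and local boundedness of the running cost. The theorem therefore also holds, with $G=\mathrm{Id}$, for the problem of imitating a given field $v\in C_c^\infty(\R\times\R^m;\R^m)$ with the loss $\int\!\int_0^T|V(X_t\theta)-v(t,X_t\theta)|^2\,dt\,d\mu$.
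\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Heat equation}

The first experiment of \cite{gy} takes $F=\Delta$ on $(-1,1)^{10}$ with periodic boundary conditions, and
\begin{equation}
\label{eq:net}
\ut(x)=\sum_{i=1}^{80}c_i\tanh\big(a_i^\top\sin(\pi(x-\beta))-b_i\big),\qquad m=970 .
\end{equation}
The initial parameters are drawn from a mixture of a Gaussian and the uniform law on a ball. For this equation the action is a squared norm of the solution error. If $e(t)=u_{\gamma(t)}-\exp(t\Delta)u_{\gamma(0)}$, integration by parts gives
\begin{equation}
\label{eq:norm}
\Acal(\gamma)=\int_0^T\big(\|\partial_te\|_2^2+\|\Delta e\|_2^2\big)\,dt+\|\nabla e(T)\|_2^2 .
\end{equation}
Thus $\Lcal_*$ is the mean square error of best approximation in this norm by paths with the given initial parameters.

Let $\Rcal$ be the set of parameters for which all $c_i$ and all entries of the $a_i$ are nonzero, and no two $a_i$ are parallel. It is open and has full measure.

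\begin{corollary}
\label{cor:heat}
Consider the heat equation with the model \eqref{eq:net}.
\begin{enumerate}
\item[(i)] For the sampling law of \cite{gy} and every $T>0$, the infimum of $\Lcal$ is $\Lcal_*$, and no control field attains it.
\item[(ii)] Let $\mu$ have a bounded density with compact support in $\Rcal$. For all small $T$, every conclusion of Theorem~\ref{thm:main} holds, and $\Ical$ is positive and satisfies \eqref{eq:Ishort}.
\end{enumerate}
\end{corollary}

\begin{proof}
We first show that $G$ is invertible and $\rho>0$ on $\Rcal$. Suppose that $\nabla_\theta\ut\cdot w=\alpha\Delta\ut$. We must prove that $\alpha=0$ and $w=0$. Write $y=\sin(\pi(x-\beta))$, $\ut=U(y)$ and $\ell_i=a_i^\top y-b_i$. The reflection $x_j-\beta_j\mapsto1-(x_j-\beta_j)$ changes the sign of
\[
\partial_{\beta_j}\ut=-\pi\cos(\pi(x_j-\beta_j))\,\partial_jU
\]
and fixes all other terms of the relation. Hence $w_{\beta_j}\partial_jU=0$ for each $j$, and
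\[
\sum_i\big(w_{c_i}\tanh\ell_i+c_iq_i\sech^2\ell_i\big)=\alpha\pi^2\sum_j\big((1-y_j^2)\partial_j^2U-y_j\partial_jU\big),\qquad q_i=w_{a_i}^\top y-w_{b_i}.
\]
This identity extends meromorphically to $y\in\mathbb C^{10}$. At a generic point of the hyperplane $\ell_i=\sqrt{-1}\,\pi(k+\frac12)$, $k\in\mathbb Z$, only the $i$th neuron is singular. The coefficient of the triple pole is a nonzero multiple of $\alpha\sum_ja_{ij}^2(1-y_j^2)$. This sum is not constant on the hyperplane, so $\alpha=0$. The double poles then force the affine function $q_i$ to vanish on two parallel hyperplanes, so $q_i\equiv0$. The simple poles give $w_{c_i}=0$. Finally, $\partial_jU$ has poles and is therefore not identically zero, so $w_{\beta_j}=0$.

Here $L$ is analytic, $\|\Delta\ut\|_2$ grows polynomially in $\theta$, and $\Delta\ut=0$ at $\theta=0$. Part (i) now follows from Proposition~\ref{prop:inf} and Theorem~\ref{thm:none}.

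For (ii), take $\phi=\frac12\|\ut\|_2^2$. Since $\ut$ lies in the span of the $\partial_{c_i}\ut$, we have
\[
\nabla\phi\cdot\VLS=\langle\ut,\Delta\ut\rangle=-\|\nabla\ut\|_2^2<0\quad\text{on }\Rcal .
\]
Thus Lemma~\ref{lem:short} applies. The last paragraph of the proof of Theorem~\ref{thm:none} shows that $\rho$ is constant on no open set. As $\rho$ is analytic on $\Rcal$, we get $\nabla\rho\ne0$ almost everywhere, and \eqref{eq:Ishort} gives $\Ical>0$ for small $T$.
\end{proof}

\subsection{Models with two parameters}

In the plane, trajectories cannot pass around each other, and a gap can remain however large $\Lambda$ is.

\begin{proposition}
\label{prop:plane}
Let $m=2$, and suppose Assumption~\ref{as:regular} holds. Let $f>0$ near $\theta_0$, and let $v$ and $\partial_tv$ be linearly independent at $(t_0,\Phi_{t_0}\theta_0)$ for some $t_0\in(0,T)$. Then $\inf_V\Lcal(V)>\Lcal_*$.
\end{proposition}

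\begin{proof}
Put $p=\Phi_{t_0}\theta_0$. For $t_1\ne t_0$ close to $t_0$, the vectors $v(t_0,p)$ and $v(t_1,p)$ are independent, and $f>0$ near $\theta_1=\Phi_{t_1}^{-1}p$. So the optimal paths from $\theta_0$ and $\theta_1$ cross transversally at $p$.

Suppose that $\Lcal(V_k)\to\Lcal_*$. By Assumption~\ref{as:regular}(c), along a subsequence, $X_t^k\theta\to\Phi_t\theta$ uniformly in $t$ for $\mu$-almost every $\theta$. Transversal crossings are stable, so after slightly moving $\theta_0,\theta_1,t_0,t_1$ and $p$ we may assume this convergence at $\theta_0$ and $\theta_1$. By the Poincar\'e--Miranda theorem, for large $k$ there are times $t_{0,k}\to t_0$ and $t_{1,k}\to t_1$ with $X^k_{t_{0,k}}\theta_0=X^k_{t_{1,k}}\theta_1$. The two trajectories coincide from these times on. In the limit, $\Phi_{t_0+s}\theta_0=\Phi_{t_1+s}\theta_1$ for small $s\ge0$, which contradicts transversality.
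\end{proof}

For an example, take the Dirichlet heat equation on $(0,\pi)$. Let $e_k=\sqrt{2/\pi}\sin kx$ and $\ut=\theta_1(e_1+e_3)/\sqrt2+\theta_2e_2$. Then
\[
G=\mathrm{Id},\qquad\VLS=(-5\theta_1,-4\theta_2),\qquad\rho=16\theta_1^2,\qquad\partial_tv(T,\cdot)=\tfrac12\nabla\rho=(16\theta_1,0).
\]
For $\mu$ uniform on $[1,2]^2$ and small $T$, Assumptions~\ref{as:regular} and~\ref{as:lyap} hold with $\phi=|\theta|^2$, and Proposition~\ref{prop:plane} applies. Hence Theorem~\ref{thm:main}(ii) fails for $m=2$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

The trajectory loss of \cite{gy} asks a time-independent field to solve a finite-horizon control problem. With three or more parameters, a field can come arbitrarily close to the optimum but typically cannot reach it. Under Assumptions~\ref{as:regular} and~\ref{as:lyap}, and with $\Ical>0$, an excess loss $\varepsilon$ requires a compression rate asymptotic to $\sqrt{\Ical/\varepsilon}$, and this rate suffices. Giving the field $t$ as an input removes the difficulty under Assumption~\ref{as:regular}, since the smooth feedback $v$ then attains $\Lcal_*$.

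Our results concern the population loss over fields of unrestricted size. They do not show that gradient descent on a fixed network produces a clock, and it would be interesting to look for the exponential law in trained fields. We also do not know whether Assumption~\ref{as:lyap} can be dropped, or what the sharp rate is when the Lipschitz constant is bounded in place of the divergence.

\appendix

\section{Proof of Lemma~\ref{lem:short}}
\label{appx:short}

Choose a compact neighborhood $K'$ of $K$ on which $G$ is invertible. The method of characteristics gives a smooth solution of
\[
\partial_sU=\rho+\VLS\cdot\nabla U-\tfrac14|\nabla U|_{G^{-1}}^2,\qquad U(0,\cdot)=0,
\]
on a neighborhood of $[-s_*,s_*]\times K'$, for some $s_*>0$. For $T<s_*$, set $W(t,\cdot)=U(T-t,\cdot)$. Then Assumption~\ref{as:regular}(a) holds, and uniformly on $[0,T]\times K'$,
\[
W=O(T),\qquad v=\VLS+O(T),\qquad\partial_tv=\tfrac12G^{-1}\nabla\rho+O(T-t).
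\]
Hence $\Phi_t\theta=\theta+O(T)$ on $K$. For small $T$ this gives (b), formula \eqref{eq:Ishort}, and the claim about Assumption~\ref{as:lyap}.

It remains to prove (c). On $K'$ we have $L(\theta,w)\ge c|w|^2-C$. A path from $K$ that leaves $K'$ therefore has action at least $c'/T-CT$, which exceeds $W(0,\theta)+1$ for small $T$. For a path that stays in $K'$, completing the square and applying Gr\"onwall's inequality give
\[
\Acal(\gamma)-W(0,\theta)=\int_0^T|\dot\gamma-v(t,\gamma)|_G^2\,dt\ge c\max_t|\gamma(t)-\Phi_t\theta|^2 .
\]
This proves (c). \qed

\section{Proof of Lemma~\ref{lem:glue}}
\label{appx:glue}

We first make the horns disjoint. Choose the $\xi_i$ independently and uniformly in the ball of radius $\zeta$. The translated heads remain disjoint. Fix $y_i\in S_i$, and write $\Gamma_i(y)=\Psi_i([0,T_1],y)$. Define the open sets
\[
S_j'=\big\{y\in S_j:\ \operatorname{dist}\big(\xi_j+\Gamma_j(y),\,\xi_i+\Gamma_i(y_i)\big)>r\ \text{ for all }i\ne j\big\}.
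\]
For given $j$, $y$ and $i$, the inequality fails only if $\xi_i-\xi_j$ lies within $r$ of the difference set $\Gamma_j(y)-\Gamma_i(y_i)$. This set is a $2M$-Lipschitz image of $[0,T_1]^2$, so its $r$-neighborhood has volume at most $Cr^{m-2}$. Hence
\[
\mathbb P(y\notin S_j')\le CNr^{m-2}\zeta^{-m}.
\]
Put $\Gcal=\bigcup_j(\xi_j+\Psi_j((0,\tau_j)\times S_j'))$. The heads are disjoint subsets of the ball of radius $M$, so by Fubini's theorem some choice of the $\xi_i$ satisfies (a). Fix this choice.

The open sets $U_j=\xi_j+\Psi_j((0,T_1)\times S_j')$ are pairwise disjoint. Indeed, a point of $U_i\cap U_j$ cannot lie in both translated heads. If it lies in the translated tail of $\Psi_i$, say, then it is within $r$ of $\xi_i+\Gamma_i(y_i)$, contrary to the definition of $S_j'$.

Next we define the field. Choose a smooth $\omega:[0,T_1]\to[0,1]$ that equals $1$ on $[0,T+\tau_0]$, vanishes only at $T_1$, and satisfies $|\omega'|\le2/\tau_0$. On $U=\bigcup_jU_j$, set
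\[
A\big(\xi_j+\Psi_j(\sigma,y)\big)=\omega(\sigma)\,\partial_\sigma\Psi_j(\sigma,y),
\]
and set $A=0$ elsewhere. On $U$, the field $A$ is smooth, and
\[
\dv A=\omega'+\omega\,\partial_\sigma\log J_j\ge-\Lambda',\qquad\Lambda'=\Lambda+2/\tau_0 .
\]
Its flow $Y_t$ maps $U$ injectively into itself for all $t\ge0$. Thus $\int_U\psi\circ Y_t\le e^{\Lambda't}\int_U\psi$ for $0\le\psi\in C_c^\infty(\R^m)$, with equality at $t=0$. Differentiating at $t=0$ gives
\[
\int_{\R^m}A\cdot\nabla\psi\le\Lambda'\int_{\R^m}\psi .
\]
So $\dv A\ge-\Lambda'$ in the sense of distributions on all of $\R^m$.

Let $V_\varepsilon$ be the convolution of $A$ with a nonnegative mollifier supported in the ball of radius $\varepsilon$. Then (b) holds. Moreover, $V_\varepsilon\to A$ in $C^1$ on compact subsets of $U$. The path in (c) is a trajectory of $A$ contained in a compact subset of $U$, so (c) follows from Gr\"onwall's inequality. \qed

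\section{Proof of Proposition~\ref{prop:inf}}
\label{appx:inf}

Since $m\ge3$, smooth embeddings are dense in $C^1([0,T];\R^m)$ by Whitney's theorem. Hence there are embedded arcs $\gamma_1,\gamma_2,\dots$ starting at $0$ such that $\Wcal(\theta)=\inf_l\Acal(\theta+\gamma_l)$ for all $\theta$.

Fix $\alpha>0$. Choose a closed cube $Q$, and then an integer $l_0$, such that
\[
T\int_{\R^m\setminus Q}L(\theta,0)\,d\mu<\alpha,\qquad
\int_Q\Wcal_0\,d\mu<\Lcal_*+\alpha,\qquad\text{where }\ \Wcal_0(\theta)=\min_{l\le l_0}\Acal(\theta+\gamma_l).
\]
For small $\tau_0$, these $l_0$ arcs extend to embeddings of $[0,T_1]$. Let $E_l$ be smooth orthonormal normal frames along them. Constants below depend only on the choices made so far.

For $p\in Q$, let $l$ be an index attaining $\Wcal_0(p)$. For small $\tau$, consider the curved cone
\[
\{p+\gamma_l(\sigma)+(\tau-\sigma)E_l(\sigma)y:\ 0\le\sigma\le\tau,\ |y|\le1\}.
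\]
It is compact, contains $p$, and has diameter at most $C\tau$ and volume at least $c\tau^m$. Let $\bar\tau$ be small. By Vitali's covering theorem, finitely many disjoint cones, with data $(p_i,l_i,\tau_i)$ and $\tau_i\le\bar\tau$, cover $Q$ up to volume $\bar\tau$.

For small $r$, choose smooth, positive, nonincreasing, $1$-Lipschitz functions $g_i$ that equal $\tau_i-\sigma$ for $\sigma\le\tau_i-r/2$ and are constant for $\sigma\ge\tau_i$. By the tubular neighborhood theorem,
\[
\Psi_i(\sigma,y)=p_i+\gamma_{l_i}(\sigma)+g_i(\sigma)E_{l_i}(\sigma)y,\qquad|y|<1,
\]
is a horn with head length $\tau_i-r/2$, and its head lies in the $i$th cone. Lemma~\ref{lem:glue} applies for small $\zeta$, with some finite $\Lambda$ and with $M$ independent of $\bar\tau$, $\zeta$ and $r$. Taking $\zeta$, then $r$, and then $\varepsilon$ small, we arrange that
\[
|Q\setminus\Gcal|+|\operatorname{supp}V_\varepsilon\setminus Q|\le C\bar\tau .
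\]
These two sets lie in a fixed ball, trajectories from them have action at most $C$, and their $\mu$-measure tends to zero with $\bar\tau$. The other points outside $Q$ do not move, and they contribute less than $\alpha$ to the loss.

Finally, let $\theta\in Q\cap\Gcal$ lie in the $i$th translated head. Its limiting path stays within $C\bar\tau$ of $p_i+\gamma_{l_i}$. Its velocity is bounded, and is within $C\bar\tau$ of $\dot\gamma_{l_i}$ for $t\ge\bar\tau$. Its action is therefore at most $\Wcal_0(\theta)+C\bar\tau$. For small $\bar\tau$ and $\varepsilon$, we conclude that $\Lcal(V_\varepsilon)\le\Lcal_*+3\alpha$. \qed

\end{document}
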